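\documentclass[conference]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Delay-Energy Lower Bound on Two-Way Relay Network Coding with Known Future Arrivals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A two-way relay saves energy by holding a packet until it can be coded
with one from the opposite direction. The known optimal delay-energy
curve assumes that future arrivals are unknown. We ask how much of the
delay remains when they are known, for a loss-free relay with
instantaneous transmissions and unlimited buffers.

For independent Poisson flows we obtain the exact curve from a linear
integral equation. When the two rates are equal, the optimal delay is at
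most $\kappa=8\pi^2/\Gamma(1/4)^4=0.4569\ldots$ times the best causal
delay at every energy budget above the minimum. The ratio tends to
$\kappa$ as the excess energy $\delta$ tends to zero. In that limit, a
lookahead much shorter than $\delta^{-2}$ gives no first-order gain, and
a much longer one gives the full gain. We also find the sharp asymptotic
delay for equal-rate renewal flows with finite, nonzero total variance,
and a closed form for the delay at minimum energy for Poisson flows of
unequal rates.
\end{abstract}

\section{Introduction}

Network coding \cite{Ahlswede} allows a wireless relay to serve two
opposite flows with one broadcast \cite{Wu}. With random traffic, a
packet must wait for a coding partner, so the energy saving is paid for
in delay.

This trade-off was studied in discrete time in \cite{Chen} and in
continuous time in \cite{He}. A Markov decision formulation was given in
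\cite{Hsu}. Zeng and Chen \cite{Zeng} proposed Enhanced Network Coding
(ENC) and found its optimal curve. For two Poisson flows of rate
$\lambda$, normalized energy $1+\delta$ with $0<\delta\le1$, and a large
enough buffer, their formula can be written as
\begin{equation}
d(\delta)=\frac{1}{2\lambda}\max_{m=1,2,\ldots}(m-m^2\delta).
\label{eq:enc}
\end{equation}

In these works the relay decides whether to wait without knowing when
the partner will come. Thus \eqref{eq:enc} mixes two causes of delay:
the flows are not aligned, and the relay cannot foresee them. This paper
separates the two. We compute the curve of a relay that knows all
arrival times, which bounds what any traffic predictor or advance
announcement can achieve. For equal Poisson flows and unlimited buffers,
we prove that the delay falls by a factor of at least
\[
\frac1\kappa=\frac{\Gamma(1/4)^4}{8\pi^2}=2.188\ldots
\]
for every $0<\delta<1$, and that no larger constant is valid. The key
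step identifies the optimal cost with the capacity of an interval, in
the sense of potential theory.

An offline relay serves as a benchmark for adversarial traffic in
\cite{HsuAdv}. Future information has been studied for admission control
in \cite{Spencer}, and the offline cost of acknowledging Poisson traffic
in \cite{Lu}. Our problem is a partial matching problem on the line. For
related matching problems, \cite{Barrio} gives rates of convergence, and
\cite{Zhai} gives approximate formulas for samples of unequal size. We
have not found the curve or the constant $\kappa$ in this literature.

Two of our starting tools are known. One is the decomposition of a line
matching into levels \cite{Aggarwal,Holroyd}. The other is the
marginal-gain recursion for random matchings \cite{Aldous}, which here
takes the alternating Lindley form studied in \cite{Vlasiou}.

Section~\ref{sec:model} states the model. Section~\ref{sec:analysis}
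reduces the problem to an integral equation. Section~\ref{sec:optimal}
derives the sharp factor, and then treats finite lookahead, renewal
flows and unequal rates. Section~\ref{sec:num} evaluates the bounds.

\section{System Model}
\label{sec:model}

Packets from nodes A and B reach an initially empty relay as independent
Poisson processes of rates $\lambda\ge\mu>0$. We write
$\rho=\mu/\lambda$. Renewal flows are allowed only where stated. A
packet is identified with its arrival time. Let $A(t)$ and $B(t)$ count
the arrivals in $(0,t]$, and let $S(t)=A(t)-B(t)$.

A transmission carries either one stored packet or the XOR of two stored
packets, one from each node. It takes no time and one unit of energy. No
packet is dropped. Buffers are unlimited unless a size is given.

\begin{defn}
A policy has lookahead $w\in[0,\infty]$ if its actions up to time $t$
depend only on the arrival times up to $t+w$ and on independent
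randomness. It is causal if $w=0$.
\end{defn}

Lookahead does not allow a packet to be sent before it arrives. Let
$n(t)$ be the number of stored packets and $M(t)$ the number of
transmissions up to time $t$. The average backlog and the normalized
energy are
\[
N=\limsup_{t\to\infty}\frac1t\int_0^t\E n(s)\,ds,\quad
\bar E=\limsup_{t\to\infty}\frac{\E M(t)}{\lambda t}.
\]
As in \cite{Zeng}, the average delay is measured through Little's law as
$D=N/(\lambda+\mu)$.

\begin{problem}
For $0\le\delta\le\rho$, find $D_w(\delta)$, the infimum of $D$ over
policies with lookahead $w$ and $\bar E\le1+\delta$.
\end{problem}

\section{Delay-energy Trade-off Analysis}
\label{sec:analysis}

\subsection{Why Lookahead?}

We first check that no causal policy beats ENC, and that a short
lookahead changes little.

\begin{thm}
\label{thm:short}
If $\lambda=\mu$, $0<\delta\le1$ and $w<\infty$, then
\[
D_w(\delta)\ge d(\delta)-\sqrt{w/(2\lambda)}.
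\]
In particular,
\begin{equation}
D_0(\delta)=d(\delta)\ge\frac{1}{8\lambda}
\Big(\frac1\delta-\delta\Big).
\label{eq:causal}
\end{equation}
\end{thm}
\begin{IEEEproof}
Take a policy with $N<\infty$ and $\bar E\le1+\delta$. The number of
uncoded transmissions up to time $t$ is
\[
u(t)=2M(t)-A(t)-B(t)+n(t).
\]
Let $U(t)$ count these with sign $+1$ for A and $-1$ for B. All
processes are zero at negative times. Then $|S-U|\le n$. The process
$R(t)=S(t)-U(t-w)$ does not depend on arrivals after $t$, and
\[
\E|R(t)|\le\E n(t-w)+\sqrt{2\lambda w}.
\]

Fix an integer $m\ge1$. Let $h$ be the even function on $\mathbb Z$ with
$h(0)=0$ and
\[
h(k+1)+h(k-1)-2h(k)=(m-|k|)^+.
\]
The right side sums to $m^2$, so $|h(k+1)-h(k)|\le m^2/2$. Compensating
the Poisson jumps of $h(R)$ gives
\[
\E h(R(t))\ge\lambda\!\int_0^t\!(m-\E|R(s)|)\,ds
-\frac{m^2}{2}\E u(t-w).
\]
Since $N<\infty$, there is a sequence $t\to\infty$ along which
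$\E n(t-w)$ is bounded. Along it the left side is bounded and
$\E u(t-w)\le2\lambda\delta t+o(t)$. Dividing by $\lambda t$ yields
$N\ge m-m^2\delta-\sqrt{2\lambda w}$, which is the first claim.

ENC is causal and attains $d(\delta)$ \cite{Zeng}. The inequality in
\eqref{eq:causal} follows by taking $m$ within $1/2$ of $1/(2\delta)$.
\end{IEEEproof}

\subsection{Matching Model}

A \emph{matching} is a set $P$ of disjoint pairs, each consisting of one
packet from A and one from B. Given a price $L\ge0$ per transmission,
its weight is
\[
\sum_{(x,y)\in P}(L-|x-y|).
\]
Let $V_L(t)$ be the largest weight of a matching of the packets in
$(0,t]$. The function $\E V_L(t)$ is superadditive and lies in
$[0,\mu Lt]$. We may therefore define the \emph{optimal cost}
\[
g(L)=\mu L-\lim_{t\to\infty}\frac{\E V_L(t)}{t}\in[0,\mu L].
\]

\begin{defn}
The level of a packet $x$ is $(S(x-)+S(x))/2$. Its successor $x'$ is the
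next packet of the same level, with $x'=\infty$ if there is none.
\end{defn}

The packets of one level come alternately from the two nodes. The next
lemma is the form of the level decomposition that we need.

\begin{lem}
\label{lem:level}
On any bounded time interval, some matching of largest weight has only
pairs of the form $(x,x')$.
\end{lem}
\begin{IEEEproof}
Among the matchings of largest weight, choose one with the largest sum
of squared lengths. No unmatched packet lies inside a pair, since it
could replace one endpoint and shorten the pair.

Suppose two pairs $(x_1,y_1)$, $(x_2,y_2)$ satisfy $x_1<x_2<y_1<y_2$. If
$x_1,x_2$ come from different nodes, the pairs $(x_1,x_2)$, $(y_1,y_2)$
have smaller total length. Otherwise $(x_1,y_2)$, $(x_2,y_1)$ have the
same total length and a larger sum of squares. Both cases are
impossible.

Hence the packets inside a pair are matched among themselves, and the
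two ends of every pair have the same level. If a pair enclosed other
packets of its level, pairing these and its two ends consecutively would
reduce the total length.
\end{IEEEproof}

A \emph{block policy} cuts time into deterministic bounded intervals. In
each it uses a matching from Lemma~\ref{lem:level} for some prescribed
price. It sends each pair at the later of its two arrival times, and
each unmatched packet on arrival.

\begin{thm}
\label{thm:dual}
For independent Poisson or stationary renewal flows and
$0\le\delta\le\rho$,
\begin{equation}
D_\infty(\delta)=\frac{1}{\lambda+\mu}
\sup_{L\ge0}\,[\,g(L)-\lambda L\delta\,].
\label{eq:dual}
\end{equation}
When finite, this value is attained by a block policy.
\end{thm}
\begin{IEEEproof}
For any policy, let $P$ be the set of pairs coded up to time $t$. Then
$M(t)=A(t)+B(t)-n(t)-|P|$ and $\int_0^tn\ge\sum_P|x-y|$. Thus
\[
\int_0^t\! n+L(M(t)-A(t))\ge LB(t)-Ln(t)-V_L(t).
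\]
If $N<\infty$, take expectations, divide by $t$, and let $t\to\infty$
with $\E n(t)$ bounded. We obtain $N+\lambda L(\bar E-1)\ge g(L)$.

Conversely, blocks of fixed length $\ell$ and fixed price $L$ give
$\bar E-1\in[0,\rho]$ and
\[
N+\lambda L(\bar E-1)=\mu L-\E V_L(\ell)/\ell,
\]
which tends to $g(L)$ as $\ell\to\infty$. Let $\mathcal C$ be the closed
convex hull of these points $(\bar E-1,N)$, over all $\ell$ and $L$.
Periodic sequences of blocks attain a dense subset of $\mathcal C$. Any
limit point is attained by running such sequences one after another,
starting the $j$th only when the elapsed time exceeds $j$ times its
period.

Now $\delta\mapsto\min\{N:(\delta_1,N)\in\mathcal C,\
\delta_1\le\delta\}$ is convex, nonincreasing and lower semicontinuous.
The infimum of its sum with $\lambda L\delta$ is $g(L)$. By convex
duality it equals the supremum in \eqref{eq:dual}.
\end{IEEEproof}

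\subsection{Optimal Cost}

Let $T$ be the busy period of an M/M/1 queue with arrival rate $\mu$ and
service rate $\lambda$. Let $f$ be its density and $Q(t)=\Pr(T>t)$. Its
Laplace transform $z=z(s)$ is the smaller root of
\begin{equation}
\mu z^2-(\lambda+\mu+s)z+\lambda=0.
\label{eq:z}
\end{equation}
On $L^2[0,L]$ define
\[
(H\phi)(x)=\int_0^{L-x}f(L-x-y)\phi(y)\,dy.
\]
By Young's inequality, $\|H\|\le1-Q(L)<1$. We write $1$ for the constant
function and $I$ for the identity operator.

\begin{thm}
\label{thm:cost}
For Poisson flows and $L>0$,
\[
g(L)=\mu\,\big\langle1,(I-H)^2(I-\rho H^2)^{-1}1\big\rangle.
\]
\end{thm}
\begin{IEEEproof}
Let $W_t(x)$ be the largest weight obtained by pairing consecutive
packets among those of $x,x',x'',\ldots$ that arrive by time $t$. It is
zero for $x>t$. Put $X_t(x)=W_t(x)-W_t(x')$. Lemma~\ref{lem:level} and
telescoping along each level give
\[
V_L(t)=\sum_{x\le t}X_t(x).
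\]
If $x'>t$, then $X_t(x)=0$. Otherwise $x$ is either unmatched or paired
with $x'$, so
\[
X_t(x)=\big(L-(x'-x)-X_t(x')\big)^+\in[0,L].
\]

By the strong Markov property of $S$, successive gaps along a level are
independent. After a B packet the gap has the law of $T$. After an A
packet its transform is $\rho z$, the smaller root of \eqref{eq:z} with
the rates exchanged. That gap is thus infinite with probability
$1-\rho$, and otherwise has the law of $T$.

Almost surely some gap exceeds $L$, so $X_t(x)$ is eventually constant
in $t$. Call the limit $X_A$ or $X_B$ according to the node of $x$. The
Mecke formula for Poisson processes and bounded convergence give
\begin{equation}
g(L)=\mu L-\lambda\E X_A-\mu\E X_B.
\label{eq:gX}
\end{equation}
By the recursion, the distribution functions satisfy, on $[0,L]$,
\begin{equation}
F_A=1-\rho HF_B,\qquad F_B=1-HF_A.
\label{eq:F}
\end{equation}
Solving these gives
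\[
F_A+\rho F_B=(I-\rho H^2)^{-1}\big((1+\rho)I-2\rho H\big)1.
\]
Since $\E X_A=L-\langle1,F_A\rangle$, and likewise for B,
\eqref{eq:gX} reads $g(L)=\lambda\langle1,F_A+\rho F_B-1\rangle$. The
formula follows.
\end{IEEEproof}

Theorems~\ref{thm:dual} and~\ref{thm:cost} determine the whole curve.
For equal rates the formula has a more useful form. Choose the time unit
so that $\lambda=\mu=1$. Then $(1-z)^2=sz$, and $Q$ has Laplace
transform
\[
\widetilde Q(s)=\frac{1-z}{s}=\frac{\sqrt{1+4/s}-1}{2}.
\]
In terms of modified Bessel functions,
$Q(t)=e^{-2t}(I_0(2t)+I_1(2t))$. For real $\phi\in L^2[0,L]$ let
\[
\mathcal Q[\phi]=\int_0^L\!\phi^2
+\int_0^L\!\!\int_0^L Q(|x-y|)\phi(x)\phi(y)\,dx\,dy.
\]
With $\hat\phi(\omega)=\int_0^Le^{-i\omega x}\phi(x)\,dx$, Plancherel's
theorem gives
\begin{equation}
\mathcal Q[\phi]=\frac1{2\pi}\int_{\mathbb R}
\mathrm{Re}\sqrt{1+\frac{4}{i\omega}}\;
|\hat\phi(\omega)|^2\,d\omega.
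\label{eq:fourier}
\end{equation}
To justify this, multiply $Q(t)$ by $e^{-at}$ and let $a\downarrow0$,
using the bound $|\widetilde Q(a+i\omega)|\le|\omega|^{-1/2}$. In
particular, $\mathcal Q$ is positive definite.

\begin{thm}
\label{thm:cap}
For Poisson flows with $\lambda=\mu=1$ and $L>0$, the cost $g(L)$ is the
capacity of $[0,L]$ for $\mathcal Q$:
\[
\frac1{g(L)}=\min\Big\{\mathcal Q[\phi]:\int_0^L\phi=1\Big\}.
\]
The minimizer is nonnegative.
\end{thm}
\begin{IEEEproof}
Let $Z\phi=f*\phi$ and $C\phi=Q*\phi$ be the one-sided convolutions on
$[0,L]$, and let $(J\phi)(x)=\phi(L-x)$. Then $H=JZ$ and $JCJ=C^*$. The
identity $(1-z)(1+\widetilde Q)=1$ gives $(I-Z)^{-1}=I+C$.

Here $F_A=F_B=F$, and \eqref{eq:F} reads $JF=1-ZF$. Define
\[
\eta=F-ZF=F+JF-1.
\]
The first expression shows that $\eta\ge0$, because $F$ is nonnegative
and nondecreasing. The second shows that $J\eta=\eta$ and
$\int\eta=2\langle1,F\rangle-L=g(L)$.

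We have $F=(I+C)\eta$, and hence $JF=(I+C^*)\eta$. Adding these
equations gives
\[
\eta(x)+\int_0^LQ(|x-y|)\eta(y)\,dy=1,\quad 0<x<L.
\]
So $\eta\ne0$ and $g=g(L)>0$. For every $\phi$ of integral $1$, this
equation yields $\mathcal Q[\phi]=1/g+\mathcal Q[\phi-\eta/g]$.
\end{IEEEproof}

\section{Optimal Delay-energy Trade-off}
\label{sec:optimal}

\subsection{Equal-rate Scenario}

We compare $\mathcal Q$ with the Riesz form
\[
\mathcal R[\phi]=\iint\frac{\phi(x)\phi(y)}{\sqrt{\pi|x-y|}}\,dx\,dy
=\frac1{2\pi}\int\sqrt{\frac2{|\omega|}}\,|\hat\phi|^2d\omega.
\]
We use the classical identity \cite{Polya}
\[
\int_0^1\frac{dy}{(y(1-y))^{1/4}\,|x-y|^{1/2}}=\pi\sqrt2,
\quad0\le x\le1.
\]
The beta integral $\int_0^1(y(1-y))^{-1/4}dy$ equals
$\sqrt{2\pi\kappa}$. Therefore
\[
\phi_L(x)=(2\pi\kappa L)^{-1/2}(x(L-x))^{-1/4}
\]
has integral $1$, and its convolution with $(\pi|x|)^{-1/2}$ equals
$(\kappa L)^{-1/2}$ on $[0,L]$. Completing the square as above gives
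\begin{equation}
\min_{\int\phi=1}\mathcal R[\phi]=\mathcal R[\phi_L]
=\frac1{\sqrt{\kappa L}}.
\label{eq:riesz}
\end{equation}

\begin{lem}
\label{lem:r}
We have $\mathcal Q[\phi]-\mathcal R[\phi]
=\frac1{2\pi}\int r|\hat\phi|^2$, where $r$ is an increasing function of
$|\omega|$ and $0\le r(\omega)\le\min(1,\sqrt{|\omega|/8})$. For
$|\omega|\le16$, also $r(\omega)\ge\frac15\sqrt{|\omega|/2}$.
\end{lem}
\begin{IEEEproof}
Put $x=|\omega|/4$ and $v=(x+\sqrt{1+x^2})^{1/2}$. The real part in
\eqref{eq:fourier} is $v/\sqrt{2x}$, so $r=(v-1)/\sqrt{2x}\ge0$. As
$2x=v^2-v^{-2}$,
\[
r^2=\frac{v^2}{v^2+1}\cdot\frac{v-1}{v+1}.
\]
This is increasing and less than $1$. The other upper bound follows from
$v\le1+x$. For $x\le4$,
\[
v^2=1+x+\frac{x^2}{1+\sqrt{1+x^2}}\ge1+x+\frac{x^2}6,
\]
so $v\ge1+2x/5$. This is the lower bound.
\end{IEEEproof}

We can now prove the main result.

\begin{thm}
\label{thm:main}
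Let $\kappa=8\pi^2/\Gamma(1/4)^4$. For Poisson flows with $\lambda=\mu$
and every $0<\delta\le1$,
\[
\frac{\kappa}{8\lambda\delta}-\frac1{4\lambda}\le D_\infty(\delta)
\le\frac{\kappa}{8\lambda}\Big(\frac1\delta-\delta\Big)
\le\kappa D_0(\delta).
\]
As $\delta\to0$,
\[
\lambda D_\infty(\delta)=\frac{\kappa}{8\delta}
+O\Big(\delta\log\frac1\delta\Big),\qquad
\frac{D_\infty(\delta)}{D_0(\delta)}\to\kappa.
\]
\end{thm}
\begin{IEEEproof}
Rescale time so that $\lambda=1$. Then
$2D_\infty(\delta)=\sup_L[g(L)-\delta L]$.

\emph{Upper bound.} For $L\le\kappa/2$, the bound $g(L)\le L$ gives
\[
g(L)-\delta L\le\frac\kappa2(1-\delta)
\le\frac\kappa4\Big(\frac1\delta-\delta\Big).
\]
Let $L\ge\kappa/2$, so that $\pi/L<16$, and let $\phi$ be the minimizer
in Theorem~\ref{thm:cap}. Since $\phi\ge0$, we have $|\hat\phi|\le1$.
By Plancherel and Cauchy--Schwarz, $\int|\hat\phi|^2\ge2\pi/L$. Under
these two constraints, the integral against the increasing weight $r$ is
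smallest when $|\hat\phi|^2$ is the indicator of $[-\pi/L,\pi/L]$. This
is the device of Li and Yau \cite{LiYau}. Lemma~\ref{lem:r} now gives
\[
\frac1{2\pi}\int r|\hat\phi|^2
\ge\frac1\pi\int_0^{\pi/L}\!\frac{\sqrt{\omega/2}}5\,d\omega
=\frac{\sqrt{2\pi}}{15L^{3/2}}.
\]
Put $a=\kappa/(4L)\le1/2$. Since
$\sqrt{2\pi\kappa}/15>0.11>0.9\kappa/4$, \eqref{eq:riesz} yields
\[
\frac1{g(L)}\ge\frac{1+0.9a}{\sqrt{\kappa L}}.
\]
For $0\le a\le1/2$,
\[
(1+0.9a)^2(1-a)=1+a(0.8-0.99a-0.81a^2)\ge1.
\]
Hence, by the arithmetic-geometric mean inequality,
\[
g(L)\le\sqrt{\kappa\Big(L-\frac\kappa4\Big)}
\le\frac{\kappa}{4\delta}+\delta\Big(L-\frac\kappa4\Big).
\]
This proves the upper bound. The comparison with $D_0$ is
\eqref{eq:causal}.

\emph{Lower bound.} Use $\phi_L$ in Theorem~\ref{thm:cap}. As $r\le1$
and $\int\phi_L^2=1/(2\kappa L)$,
\[
\frac1{g(L)}\le\frac1{\sqrt{\kappa L}}+\frac1{2\kappa L},
\quad\text{so}\quad g(L)\ge\sqrt{\kappa L}-\frac12.
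\]
The choice $L=\kappa/(4\delta^2)$ gives the stated bound.

\emph{Asymptotics.} Poisson's integral for Bessel functions shows that
$|\hat\phi_1(\omega)|$ is a constant multiple of
$|\omega|^{-1/4}|J_{1/4}(|\omega|/2)|$. Thus
$|\hat\phi_L(\omega)|^2=O(\min(1,|L\omega|^{-3/2}))$, and
Lemma~\ref{lem:r} gives $\int r|\hat\phi_L|^2=O(L^{-3/2}\log L)$. It
follows that $g(L)\ge\sqrt{\kappa L}-O(L^{-1/2}\log L)$. The same choice
of $L$ gives the expansion. Finally,
$D_0(\delta)\sim1/(8\delta)$ by \eqref{eq:enc}.
\end{IEEEproof}

At the other end of the curve the relative gain is unbounded. For
$\lambda=1$, Theorem~\ref{thm:cap} gives
\[
1/L+Q(L)\le1/g(L)\le1/L+1,
\]
using the nonnegative minimizer on the left and a constant $\phi$ on the
right. So $g(L)=L-L^2+o(L^2)$ as $L\to0$. Since $g$ is concave, only
prices tending to zero contribute to \eqref{eq:dual} as $\delta\to1$.
For general $\lambda$ we get
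$D_\infty(\delta)\sim(1-\delta)^2/(8\lambda)$, whereas
$D_0(\delta)=(1-\delta)/(2\lambda)$ for $\delta\ge1/3$. The inequality
$g(L)\ge L/(1+L)$ also gives, for all $0<\delta\le1$,
\begin{equation}
2\lambda D_\infty(\delta)\ge(1-\sqrt\delta)^2.
\label{eq:easy}
\end{equation}

\subsection{Finite-lookahead Scenario}

The gain does not require the whole future or an infinite buffer.

\begin{thm}
\label{thm:finite}
Consider Poisson flows with $\lambda=\mu$. Let $0<\delta\le1$ and
$0<w<\infty$, and let $K\ge1$ be an integer. Some policy with lookahead
$w$ stores at most $K$ packets from each node and has
\[
D\le D_\infty(\delta),\qquad
\bar E\le1+\delta+\frac{2D_\infty(\delta)}{w}+\frac2{K+1}.
\]
\end{thm}
\begin{IEEEproof}
Start from the optimal block policy of Theorem~\ref{thm:dual}. To
\emph{break} a pair is to send both packets on arrival. This costs one
transmission and does not increase the backlog.

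First break each pair $(x,x')$ for which $|S-S(x-)|$ exceeds $K$ on
$[x,x')$. By the gambler's ruin formula, such pairs occur at rate at
most $2\lambda/(K+1)$. The A packets now stored at time $t$ have
distinct levels and satisfy $1\le S(t)-S(x-)\le K$. So there are at most
$K$ of them, and likewise for B.

Next take a grid of spacing $w$ with an independent uniform shift, and
break each pair that straddles a grid point. At most $n(t)$ pairs
straddle $t$, where $n$ is the original backlog. Averaging over the
shift, these breaks have rate at most $2\lambda D_\infty(\delta)/w$.

Every remaining pair lies in one grid cell. At the start of a cell, a
relay with lookahead $w$ knows all arrivals in it. Let it draw the
cell's matching from its conditional law given these arrivals and the
shift. This preserves the buffer bound and the expected costs of every
cell.
\end{IEEEproof}

\begin{cor}
For Poisson flows with fixed $\lambda=\mu$, let $\delta\to0$ and
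$w=w(\delta)$. Then
\[
\frac{D_w(\delta)}{D_0(\delta)}\to
\begin{cases}
1&\text{if }w\delta^2\to0,\\
\kappa&\text{if }w\delta^2\to\infty.
\end{cases}
\]
The second limit is attained with buffers of any size $K=K(\delta)$ such
that $K\delta\to\infty$.
\end{cor}
\begin{IEEEproof}
The first case follows from Theorem~\ref{thm:short} and $D_w\le D_0$.
For the second, fix $0<\theta<1$ and apply Theorem~\ref{thm:finite} at
$\theta\delta$. The two extra energy terms are $o(\delta)$, so
eventually $D_\infty(\delta)\le D_w(\delta)\le D_\infty(\theta\delta)$.
Use Theorem~\ref{thm:main} and let $\theta\to1$.
\end{IEEEproof}

\subsection{Renewal Scenario}

The constant $\kappa$ is not special to Poisson traffic.

\begin{thm}
\label{thm:renewal}
Let the flows be independent stationary renewal processes of equal rate
$\lambda$. Suppose their interarrival times are positive, with finite
variances $c_A^2/\lambda^2$ and $c_B^2/\lambda^2$, not both zero. Then,
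as $\delta\to0$,
\[
D_\infty(\delta)\sim\frac{\kappa\,(c_A^2+c_B^2)}{16\lambda\delta}.
\]
\end{thm}
\begin{IEEEproof}
Give the line the metric $\min(|x-y|,L)$, and add a point at distance
$L/2$ from all others to absorb the unmatched packets.
Kantorovich--Rubinstein duality then gives
\[
\frac L2(A(t)+B(t))-V_L(t)=\Phi_L(t):=\sup_\psi\int_{(0,t]}\psi\,dS,
\]
where $\psi$ is $1$-Lipschitz and $|\psi|\le L/2$. Let $\Phi_L^0(t)$ be
the same supremum with $\psi(0)=\psi(t)=0$. Then $\E\Phi_L$ is
subadditive, $\E\Phi_L^0$ is superadditive, and $\Phi_L^0\le\Phi_L$.
Hence, for all $t>0$,
\begin{equation}
\E\Phi_L^0(t)/t\le g(L)\le\E\Phi_L(t)/t.
\label{eq:sandwich}
\end{equation}

Put $\sigma^2=\lambda(c_A^2+c_B^2)$. By the functional central limit
theorem for renewal processes, $S(L\,\cdot)/(\sigma\sqrt L)$ converges
to standard Brownian motion. Its supremum norm on a bounded interval is
uniformly integrable for $L\ge1$. Indeed, for an ordinary renewal
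process with epochs $\tau_k$,
\[
\sup_{s\le t}|A(s)-\lambda s|
\le1+\max_{k\le A(t)+1}|k-\lambda\tau_k|.
\]
The right side has second moment $O(1+t)$ by Doob's inequality and
Wald's identity. The stationary first gap adds only an integrable term.

Take $t=jL$ with $j$ a fixed positive integer. After integration by
parts, both suprema divided by $\sigma L^{3/2}$ are Lipschitz functions
of the rescaled path in the supremum norm. Their means therefore
converge to the Brownian values $p_j$ and $p_j^0$ for price $1$ and
interval $[0,j]$. By \eqref{eq:sandwich}, all limit points of
$g(L)/(\sigma\sqrt L)$ lie in $[p_j^0/j,\,p_j/j]$.

The difference $p_j-p_j^0$ is bounded in $j$. To see this, clip
$\psi(s)$ to $\pm\min(s,j-s)$. The change is bounded by $1/2$, is
$2$-Lipschitz, and is supported within $1/2$ of the ends. Its integral
is at most a constant times the sum of the Brownian oscillations on
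those two end intervals.

Letting $j\to\infty$, we see that $g(L)/(\sigma\sqrt L)$ has a limit
that does not depend on the interarrival laws. For Poisson flows of rate
$1$ we proved $g(L)\sim\sqrt{\kappa L}$, so the limit is
$\sqrt{\kappa/2}$. The supremum in \eqref{eq:dual} is then asymptotic to
$\kappa\sigma^2/(8\lambda\delta)$.
\end{IEEEproof}

It is stated in \cite{Zeng} that the Poisson results carry over to
renewal flows of the same long-term rate. Theorem~\ref{thm:renewal}
shows that this fails in general. If $c_A^2+c_B^2>2/\kappa$ and $\delta$
is small, no policy attains \eqref{eq:enc}, even with infinite
lookahead.

\subsection{Unequal-rate Scenario}

When $\lambda>\mu$, the minimum energy $\bar E=1$ is compatible with
finite delay. This endpoint of the curve has a closed form. Let
$\mathbf E(k)=\int_0^{\pi/2}\sqrt{1-k^2\sin^2\theta}\,d\theta$.

\begin{thm}
For Poisson flows with $\lambda>\mu$,
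\[
D_\infty(0)=\frac{1-\frac2\pi\mathbf E(k)}{2(\lambda-\mu)},
\qquad k=\frac{2\sqrt{\lambda\mu}}{\lambda+\mu}.
\]
\end{thm}
\begin{IEEEproof}
Put $\nu=\lambda-\mu$, so that $\E T=1/\nu$. An A packet and its
successors form a chain with $G$ packets from B and $G+1$ from A, where
$\Pr(G\ge j)=\rho^j$. Given $G$, its gaps $T_1,\ldots,T_{2G}$ are
independent copies of $T$. Its optimal weight $W$ has mean
$(\E X_A+\rho\E X_B)/(1-\rho)$, by telescoping. Thus \eqref{eq:gX} gives
$g(L)=\nu\,\E[LG-W]$.

As $L\to\infty$, $LG-W$ increases to the least total length of $G$
disjoint consecutive pairs. Such a matching omits one A packet, so this
length is
\[
\sum_{i\le G}T_{2i}-\max_{0\le j\le G}Y_j,\qquad
Y_j=\sum_{i\le j}(T_{2i}-T_{2i-1}).
\]
With $\beta=\E\max_{0\le j\le G}Y_j$, Theorem~\ref{thm:dual} gives
\begin{equation}
(\lambda+\mu)D_\infty(0)=\mu/\nu-\nu\beta.
\label{eq:end}
\end{equation}
Kac's identity states that
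$\E\max_{0\le j\le n}Y_j=\sum_{j=1}^n\E Y_j^+/j$; see \cite{Spitzer}.
Since $Y_j$ is symmetric,
$\E Y_j^+=\frac1\pi\int_0^\infty(1-|z|^{2j})\,\omega^{-2}d\omega$, where
$z=z(i\omega)$. Summing with weights $\rho^j/j$,
\[
\beta=\frac1\pi\int_0^\infty
\log\frac{1-\rho|z|^2}{1-\rho}\,\frac{d\omega}{\omega^2}.
\]

By \eqref{eq:z}, $\zeta=\sqrt\rho\,z$ satisfies
$\zeta+1/\zeta=(\lambda+\mu+i\omega)/\sqrt{\lambda\mu}$. The
parallelogram law for $\zeta$ and $1/\zeta$ gives
\[
\Big(\frac{1-\rho|z|^2}{1-\rho}\Big)^2
=|z|^2\,\frac{\omega^2+\nu^2+\Omega}{2\nu^2},
\]
where $\Omega=\sqrt{(\omega^2+\nu^2)^2+16\lambda\mu\omega^2}$. We treat
the two factors separately.

Differentiating \eqref{eq:z} shows that $-z'/z$ is the Laplace transform
of $b(t)=e^{-(\lambda+\mu)t}I_0(2\sqrt{\lambda\mu}\,t)$, whose integral
is $1/\nu$. Hence
$-\log|z|=\int_0^\infty(1-\cos\omega t)\,b(t)\,dt/t$, and
\[
\frac1\pi\int_0^\infty\log|z|\,\frac{d\omega}{\omega^2}
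=-\frac12\int_0^\infty b=-\frac1{2\nu}.
\]
For the second factor, integrate by parts and substitute
$\omega=\nu\tan(\theta/2)$. With
$\Delta=\sqrt{1+4\lambda\mu\nu^{-2}\sin^2\theta}$,
\begin{align*}
&\int_0^\infty\log\frac{\omega^2+\nu^2+\Omega}{2\nu^2}\,
\frac{d\omega}{\omega^2}\\
&\quad=\int_0^\infty\Big(1+\frac{\omega^2-\nu^2}{\Omega}\Big)
\frac{d\omega}{\omega^2}\\
&\quad=\frac2\nu\int_0^{\pi/2}
\frac{1-\Delta^{-1}\cos^2\theta}{\sin^2\theta}\,d\theta.
\end{align*}
The last integrand is $\Delta$ plus the derivative of
$(\Delta-1)\cot\theta$, a function that vanishes at both ends. The value
is therefore $2(\lambda+\mu)\mathbf E(k)/\nu^2$. Thus
\[
\beta=\frac{(\lambda+\mu)\mathbf E(k)}{\pi\nu^2}-\frac1{2\nu},
\]
and \eqref{eq:end} completes the proof.
\end{IEEEproof}

\section{Numerical Results}
\label{sec:num}

Table~\ref{tab} evaluates Theorem~\ref{thm:main} and \eqref{eq:easy} at
corner points $\delta=1/(2K+1)$ of the ENC curve. The entries come from
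the formulas, not from simulation, and the bounds are rounded outward.

\begin{table}[h]
\centering
\begin{tabular}{ccc}
\hline
$\delta$ & ENC: $2\lambda D_0$ & Known future: $2\lambda D_\infty$\\
\hline
$1/3$ & $0.67$ & $[0.17,\ 0.31]$\\
$1/7$ & $1.71$ & $[0.38,\ 0.79]$\\
$1/41$ & $10.24$ & $[4.18,\ 4.69]$\\
$1/201$ & $50.25$ & $[22.46,\ 22.97]$\\
\hline
\end{tabular}
\caption{Optimal average backlog for equal Poisson flows}
\label{tab}
\end{table}

The lookahead needed for these gains can be large. At $\delta=1/201$,
Theorem~\ref{thm:short} shows that halving the ENC delay requires
$\lambda w>315$, although that delay is only about $25/\lambda$.

\section{Conclusions}

We determined the delay-energy curve of a loss-free two-way coding relay
with unlimited buffers that knows its future Poisson arrivals. For equal
rates, this knowledge removes more than $54\%$ of the optimal causal
delay at every $0<\delta<1$. Near minimum energy, the remaining fraction
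$\kappa=8\pi^2/\Gamma(1/4)^4$ is caused by the traffic itself, and the
gain appears at lookahead of order $\delta^{-2}$. For a fixed finite
lookahead we have only bounds. The exact curve in that case remains
open.

\end{document}
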